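# Convolution Smoothing Makes Quantile ReLU Networks Exponentially Faster to Train

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile networks attain the same near-minimax rates with the pinball loss and with its convolution smoothing. The case for smoothing therefore rests on optimization, where the evidence has been empirical. We prove an exponential separation. Consider a Gaussian multi-index model in dimension $d$ in which the quantile level falls inside an atom of the response, as happens for counts and heavily censored data. With the smoothed loss, small-step stochastic gradient descent on a ReLU network learns the conditional quantile in polynomially many steps. With the pinball loss, it needs $e^{\Omega(d)}$ steps to improve on a constant. For models of leap one, including monotone single-index models, the training time at bandwidth $h$ has exact order $h^{-1}\log d$. The lower bounds extend to descent methods on every architecture with a narrow first layer, and in a weaker form to wide two-layer networks. For smooth response densities, we give a separation that holds against every optimizer using approximate gradients of bounded networks.

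## 1 Introduction

Quantile regression describes how a chosen quantile of a response depends on covariates. For $\tau\in(0,1)$ and a random vector $(X,Y)\in\mathbb R^d\times\mathbb R$, its target is
$$f_\tau^*(x)=\inf\{y:\mathrm P(Y\le y\mid X=x)\ge\tau\}.$$
This function minimizes the expected pinball loss $\rho_\tau(v)=\max\{\tau v,(\tau-1)v\}$, which has a kink at zero. Fernandes et al. (2021) removed the kink by convolving $\rho_\tau$ with a kernel of bandwidth $h$.

Luo, Wu and Wu (2026) combined this loss with ReLU networks, under the name ConquerNet. They proved that its empirical minimizer is nearly minimax over Besov classes when $h$ is small. Padilla et al. (2022) had obtained the same rate, up to logarithms, without smoothing. Existing theory thus shows that smoothing does no statistical harm. Its intended benefit, easier training, is supported by timings and plots of the loss surface.

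We prove that this benefit exists and can be exponential. Suppose that $\mathrm P(Y<q)<\tau<\mathrm P(Y\le q)$. A random narrow first layer has overlap $\mu\approx d^{-1/2}$ with the relevant directions, so its output changes the conditional distribution of $Y$ by about $\mu$. This is too little to move the quantile off the atom, except with probability $e^{-c/\mu^2}$. The upper layers have almost nothing to fit, and the first layer receives almost no gradient. Smoothing spreads the atom over a width $h$. The quantile then moves by about $h\mu$, the risk falls by about $h\mu^2$, and the overlap grows like $e^{cht}$.

### 1.1 Related work

In convex optimization, smoothing can reduce the iteration count from $\epsilon^{-2}$ to $\epsilon^{-1}$ (Nesterov, 2005). He et al. (2023) developed its computational use in linear quantile regression. Machado and Santos Silva (2005) added noise to counts to make quantile inference possible, and Powell (1986) introduced censored regression quantiles. Laurent and von Brecht (2018) showed that a nondifferentiable convex loss can create spurious minima in deep linear networks. We know of no earlier superpolynomial separation between the pinball loss and its smoothing.

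For a fixed Gaussian index model, the known complexities are polynomial in $d$. They are governed by the information and leap exponents (Ben Arous et al., 2021; Abbe et al., 2023), or by the generative exponents (Damian et al., 2024, 2025). Barzilai and Shamir (2026) bound the progress of SGD through the overlap of its first layer. Exponential lower bounds such as those of Shamir (2018) use targets that oscillate faster as $d$ grows. Ours holds for a fixed monotone link. It also contrasts with Joshi et al. (2024), who show that unrestricted gradient queries to the absolute loss are as powerful as statistical queries for sparse functions.

The closest work to our upper bound is Bietti, Bruna and Pillaud-Vivien (2023). They obtain leap-dependent convergence times for the population flow of the squared loss, with the link function fitted infinitely fast. We adopt their separation of timescales. Our analysis treats finite networks and finite samples, and its constants remain uniform as the loss degenerates to the pinball loss. Mousavi-Hosseini et al. (2023) earlier used convexity of the loss to show that training removes irrelevant directions.

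### 1.2 Contributions

(i) We prove that smoothed SGD learns every multi-index model satisfying mild conditions, in training time $h^{-1}$ times a factor that depends on $d$ and a leap exponent. When the level lies inside an atom, we prove an exponential lower bound at $h=0$, and a lower bound at $h>0$ that matches for leap one (Theorem 3.1).

(ii) We show that the obstruction comes from the loss. It affects descent methods at every depth when the first layer is narrow, and two-layer networks of polynomial width (Theorems 3.2 and 3.3). A second mechanism gives a separation for smooth densities, whatever the architecture and optimizer (Theorem 3.4).

Section 2 defines the networks and algorithms. Section 3 states the results, Section 4 gives examples, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2 Preliminaries

Let $K$ be a bounded density with mean zero and variance $\sigma_K^2$. We assume that its mass lies in an open interval $I$, and that $K$ is bounded away from zero on compact subsets of $I$. The Gaussian, uniform and Epanechnikov kernels qualify. With $\zeta\sim K$, put
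$$\ell_h(v)=\mathbb E\rho_\tau(v+h\zeta),\qquad \ell_h'(v)=\tau-\mathrm P(v+h\zeta<0),\qquad 0\le h\le1.$$
Thus $\ell_0=\rho_\tau$, and $\ell_0'$ is a subgradient. For $h>0$, $\ell_h'$ is $\beta$-Lipschitz with $\beta=\|K\|_\infty/h$. Jensen's inequality and the identity $v\ell_0'(v)=\rho_\tau(v)$ give
$$0\le\ell_h-\rho_\tau\le\sigma_Kh,\qquad v\ell_h'(v)\ge\rho_\tau(v)-\sigma_Kh.\tag{1}$$
The risk and the excess pinball risk are
$$R_h(f)=\mathbb E\{\ell_h(Y-f(X))-\ell_h(Y)\},\qquad\mathcal E(f)=R_0(f)-R_0(f_\tau^*).$$
Neither requires a moment of $Y$. Let $q_h$ minimize $R_h$ over constants, and write $q=q_0$.

**Network.** For an integer $N\ge2$, let $[u]_N$ clip each coordinate of $u\in\mathbb R^r$ to $[-N,N]$. Following Yarotsky (2018), define the ReLU features
$$\phi(u)=\big(1-\max_i(u_i)_+-\max_i(-u_i)_+\big)_+,\qquad\phi_{\mathbf j}(u)=\phi(N[u]_N-\mathbf j),$$
for $\mathbf j\in\{-N^2,\dots,N^2\}^r$. There are $J=(2N^2+1)^r$ of them. The network is
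$$f(x)=g_\theta(W^\top x),\qquad g_\theta=\sum_{\mathbf j}\theta_{\mathbf j}\phi_{\mathbf j},\qquad\theta\in[-F,F]^J,\quad W\in\mathbb R^{d\times r},\quad W^\top W=I_r.$$
The value $\phi(u)$ is the length of $\{t\in[0,1):\lfloor u+t\mathbf 1\rfloor=0\}$. Hence the features sum to one, $|g_\theta|\le F$, and $g_\theta$ is $2FN\sqrt r$-Lipschitz.

**Training.** Draw $W_0$ uniformly and take any $\theta_0$. Given a fresh sample $(x_t,y_t)$, put $\psi_t=\ell_h'(y_t-f_t(x_t))$ and update both layers:
$$\begin{aligned}\theta_{t+1}&=\big[\theta_t+\eta_t\psi_t\,(\phi_{\mathbf j}(W_t^\top x_t))_{\mathbf j}\big]_F,\\ W_{t+1}&=\operatorname{polar}(W_t+\nu_tG_t),\qquad G_t=\psi_t(I-W_tW_t^\top)x_t\nabla g_{\theta_t}(W_t^\top x_t)^\top.\end{aligned}\tag{2}$$
Here $\operatorname{polar}(A)=A(A^\top A)^{-1/2}$, the $\eta_t$ are deterministic, and $\nu_t=\kappa\eta_t$ with $\kappa=N^{-4r-4}$. This is projected SGD with one learning rate per trained layer. Its *training time* is $T_n=\sum_{t<n}\nu_t$. Its output $\hat f$ is chosen uniformly from $f_0,\dots,f_{n-1}$.

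For other architectures we use the following notion.

**Definition 2.1 (Descent run).** Predictors $f_t$, with tracked parameters $\omega_t$ and steps $\nu_t>0$, form a descent run for $R_h$ if
$$R_h(f_0)\le R_h(q_h),\qquad R_h(f_{t+1})\le R_h(f_t)-\frac{\|\omega_{t+1}-\omega_t\|^2}{2\nu_t}.$$
The norm is Euclidean, and the training time is again $T_n=\sum_{t<n}\nu_t$.

The first condition holds when the output weights start at zero and the output bias at $q_h$. The second holds for proximal steps, for gradient steps accepted by Armijo's rule with constant $1/2$, and for any gradient flow obeying the energy inequality, sampled at arbitrary times.

Constants $c,C>0$ may depend on the model, $\tau$, $K$, and the fixed parameters $\epsilon,j$ below. They do not depend on $d$, $h$ or the network size, unless stated otherwise. We write
$$\Lambda_1(d)=\log d,\qquad\Lambda_k(d)=d^{k-1}\quad(k\ge2).$$

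## 3 Theory

### 3.1 Training time

**Assumption 1.** $X\sim N(0,I_d)$ and $Z=U^\top X$, where $U\in\mathbb R^{d\times r}$ is unknown and has orthonormal columns. Given $X$, the response has density $p(y\mid Z)$ with respect to a $\sigma$-finite measure $\lambda$. The triple $(r,p,\lambda)$ does not depend on $d$.

**Assumption 2.** For some $F\ge1$, some $\gamma>0$ and all $z$,
$$\mathrm P(Y\le1-F\mid Z=z)\le\tau-\gamma,\qquad\mathrm P(Y\le F-1\mid Z=z)\ge\tau+\gamma.$$

**Assumption 3.** For some $\alpha\in(0,1/2]$ and all $\varrho\in(0,1)$, standard Gaussian vectors $Z,Z'$ with correlation $\varrho$ satisfy
$$\mathbb E\int|p(y\mid Z)-p(y\mid Z')|\,\lambda(\mathrm dy)\le C(1-\varrho)^\alpha.$$

**Assumption 4.** $\mathrm P(Y<q)<\tau<\mathrm P(Y\le q)$.

Assumption 2 keeps the conditional quantile bounded and allows arbitrary tails. We always take $h\le\sqrt\gamma/\sigma_K$. By Chebyshev's inequality, $Y+h\zeta$ then has a conditional $\tau$-quantile in $[-F,F]$. So clipping a predictor to this interval never increases $R_h$, and we take $|q_h|\le F$. Assumption 3 holds with $\alpha=1/2$ if $z\mapsto p(\cdot\mid z)$ is Lipschitz in $L^1(\lambda)$. Assumption 4 is used only for lower bounds.

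For a subspace $V\subseteq\mathbb R^r$, let $Z_V$ be the projection of $Z$ onto $V$, and let $q_V$ be the $\tau$-quantile of $Y$ given $Z_V$. Define
$$\psi_V=\tau-\mathbf 1\{Y<q_V\}-w_V\mathbf 1\{Y=q_V\},$$
where $w_V=w_V(Z_V)\in[0,1]$ is chosen so that $\mathbb E[\psi_V\mid Z_V]=0$. This is a centered population version of the regression rank score (Gutenbrunner and Jurečková, 1992).

**Definition 3.1 (Quantile leap).** For $\epsilon>0$, the leap $k_\epsilon$ is the least $k\ge1$ with the following property. Whenever $\mathcal E(q_V)\ge\epsilon$, some polynomial $\pi$, of degree at most $k$ in $Z_{V^\perp}$ and of any degree in $Z_V$, has $\mathbb E[\psi_V\pi(Z)]\ne0$.

The leap does not involve $h$ or $d$, and it is always finite. Indeed, polynomials are dense in Gaussian $L^1$, so some $\pi$ has $\mathcal E(\pi)<\epsilon$. Convexity then gives $\mathbb E[\psi_V\pi]\ge\mathcal E(q_V)-\mathcal E(\pi)>0$ for every such $V$.

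**Theorem 3.1.** *Suppose that Assumptions 1–3 hold. Fix $\epsilon>0$ and put $k=k_\epsilon$. There are positive constants $h_0,c_1,C_1,d_0$ for which the recursion (2) has the following properties.*

*(i) Let $d\ge d_0$, $0<h\le h_0$, $N\ge(d/h)^{17k/\alpha}$ and $\eta_t\equiv\eta\le1/N$. Stop at the first $n$ with*
$$T_n\ge C_1h^{-1}\Lambda_k(d).$$
*Then $\mathbb E\,\mathcal E(\hat f)\le2\epsilon$.*

*(ii) Suppose also that Assumption 4 holds, $N\ge d$, and $\sum_{t<n}\nu_t\eta_t\le1/d$. Suppose that either*
$$h=0\ \text{ and }\ T_n\le e^{o(d)},\qquad\text{or}\qquad e^{-d^{1/3}}\le h\le h_0\ \text{ and }\ T_n\le c_1h^{-1}\log d.$$
*Then, with probability tending to one as $d\to\infty$,*
$$\min_{t\le n}\mathcal E(f_t)\ge\mathcal E(q)-o(1).$$

**Remark 3.1.** The step condition in (ii) holds for the schedules in (i), and for every schedule with $\sum_t\eta_t^2\le1$. In (i), one can arrange $\sum_t\eta_t^2\le1$ while keeping the sample size and running time polynomial in $d/h$. Under the same constraint, the pinball loss needs $e^{\Omega(d)}$ steps, because $T_n\le n$. The separation holds for every model satisfying Assumptions 1–4 with $\mathcal E(q)>0$.

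**Remark 3.2.** When $k=1$ and $2\epsilon<\mathcal E(q)$, the two bounds match and the training time has order $h^{-1}\log d$. The theory of Luo et al. (2026) constrains $h$ only from above. Theorem 3.1 gives the cost of taking it too small.

### 3.2 General lower bounds

The next theorem places no restriction on the layers after the first.

**Theorem 3.2.** *Suppose that Assumptions 1, 2 and 4 hold, and fix $\epsilon>0$. Let $W_0\in\mathbb R^{d\times m}$ be uniform among matrices with orthonormal columns, with $\bar d=d/m$ sufficiently large. With probability at least $1-\epsilon$, the following holds for every descent run $f_t(x)=g_t(W_t^\top x)$ with arbitrary $g_t$, tracked parameters $\omega_t=W_t$ and steps $\nu_t\le c$. If*
$$h=0\ \text{ and }\ T_n\le e^{c\bar d},\qquad\text{or}\qquad e^{-\bar d^{1/3}}\le h\le c\ \text{ and }\ T_n\le ch^{-1}\Lambda_j(\bar d),$$
*then $\mathcal E(f_n)\ge\mathcal E(q)-Ce^{-c\sqrt{\bar d}}$. Here $j\ge1$ is any fixed integer such that $\ell_h'(Y-q_h)$ is orthogonal to the polynomials in $Z$ of degree below $j$.*

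**Remark 3.3.** One may always take $j=1$. For an integer response and a compactly supported kernel, $\ell_h'(Y-q_h)=\psi_{\{0\}}$ when $h$ is small. If also $r=1$, one may then take $j$ equal to the leap. In these models, no such descent run with a first layer of fixed width improves on the time in Theorem 3.1(i), at any leap.

Polynomial width does not remove the difficulty when the atom is heavy.

**Theorem 3.3.** *Suppose that Assumptions 1, 2 and 4 hold, and that for some integer $j\ge2$,*
$$\mathrm P(Y\ne q)\le\tfrac14\min\{\tau,1-\tau\}^2\,9^{1-j}.$$
*Consider $f(x)=v_0+\sum_{l=1}^mv_l(w_l^\top x+b_l)_+$. Initialize $v_0=q$, $v_1=\dots=v_m=0$, each $w_l$ uniformly on the unit sphere, and the $b_l$ arbitrarily. Put $a=\sqrt{\log(md)/d}$. With probability at least $1-1/d$, every descent run for $R_0$ that tracks all parameters and has $\nu_t\le c/\sqrt m$ satisfies*
$$\mathcal E(f_n)\ge\mathcal E(q)-C\sqrt m\,a^{j+1}\qquad\text{whenever }T_n\le c\,m^{-1/2}a^{1-j}.$$

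### 3.3 Smooth densities and arbitrary optimizers

Luo et al. (2026) assume a smooth conditional density and require $\|f\|_\infty\le F$. We now separate the two losses under these conditions, in a version of the query model of Joshi et al. (2024).

A *query* is a pair of functions $(f,\chi)$ with $\|f\|_\infty\le F$ and $\mathbb E\chi(X)^2\le1$. The $\ell_h$-oracle with tolerance $\iota$ returns $R_h(f)$ and $\mathbb E[\ell_h'(Y-f(X))\chi(X)]$, each with an arbitrary error of size at most $\iota$. Taking $\chi$ to be a normalized derivative of $f$ in one parameter gives a coordinate of the gradient.

**Theorem 3.4.** *Let $K$ be standard Gaussian. There is an absolute constant $A_0$ such that, for every $\tau$ and $A>0$, some single-index model has the following properties. It satisfies Assumptions 1–3, has a positive $C^\infty$ conditional density, and has $\mathcal E(q)>0$. Moreover:*

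*(i) For every $\epsilon>0$, every sufficiently small fixed $h>0$ and all large $d$, the recursion (2) attains $\mathbb E\,\mathcal E(\hat f)\le2\epsilon+2h$. It uses at most $d^{A_0}$ samples, or at most $d^{A_0}$ queries to the $\ell_h$-oracle with tolerance $d^{-A_0}$.*

*(ii) Let $U$ be uniform on the sphere. There is a pinball oracle with tolerance $d^{-A}$ against which every algorithm making at most $e^{\sqrt d}$ queries returns an $f$ with $\mathcal E(f)\ge\mathcal E(q)-d^{-A}$, with probability tending to one.*

## 4 Examples

Suppose that $r=1$, $\mathcal E(q)>0$, and $Y$ is stochastically monotone in $Z$. Then $\mathbb E[\psi_{\{0\}}\mid Z]$ is monotone, centered and nonzero. It is therefore correlated with $Z$, and $k_\epsilon=1$.

**Scenario 1 (Counts).** Let $Y$ be Poisson with a bounded Lipschitz mean $\vartheta(Z)$. Assumptions 1–3 hold, and Assumption 4 holds for all but countably many $\tau$. The exponential separation applies at each such level for which a constant is not optimal.

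**Scenario 2 (Censoring).** Let $Y=\max\{0,\vartheta(Z)+\varepsilon\}$, where $\vartheta$ is Lipschitz and bounded above. Let the independent noise $\varepsilon$ have a density of bounded variation, such as a Gaussian, Laplace or Student density. Assumptions 1–4 hold whenever $\mathrm P(Y=0)>\tau$.

**Scenario 3 (Rare positive responses).** In Scenario 2, take $r=1$, $\tau=1/2$, $\varepsilon\sim N(0,1)$ and $\vartheta(z)=\min\{z-b,1\}$. The target $(z-b)_+-(z-b-1)_+$ has two ReLU units. At a small fixed bandwidth, it is learned in training time $O(\log d)$. Since $\mathrm P(Y\ne0)\le e^{-b^2/4}$, Theorem 3.3 applies for large $b$ with $j=\lfloor b^2/9\rfloor-1$. Every polynomial budget of width and training time for pinball descent is thus defeated by some fixed $b$.

## 5 Discussion

Assumption 4 lies outside the smooth-density setting of Luo et al. (2026). The lower bounds that use it concern descent methods and SGD with small steps. Large steps make the output oscillate around the atom, and this may act as a form of smoothing. For a constant step $\eta\to0$ with $\log(1/\eta)=o(d)$, inequality (10) below still gives a pinball plateau of length at least of order $1/\{\eta\log(1/\eta)\}$. We do not know whether that length is sharp. Theorem 3.4 has no step restriction, but it concerns a constructed model and uses the bound on the network output.

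The proofs use Gaussian covariates. The sample size in Theorem 3.1 is a polynomial of large degree, which we have not optimized, and we do not claim a minimax rate for the SGD output.

## A Proofs

For $W\in\mathbb R^{d\times r}$ with orthonormal columns, take a singular value decomposition $U^\top W=\sum_i\sigma_i\mathbf a_i\mathbf v_i^\top$ with $1\ge\sigma_1\ge\dots\ge\sigma_r\ge0$. Put $s_i=(1-\sigma_i^2)^{1/2}$, $z_i=\mathbf a_i^\top Z$ and $u_i=\mathbf v_i^\top W^\top X$. The vectors $(I-UU^\top)W\mathbf v_i$ are orthogonal and have norms $s_i$. Hence, enlarging the probability space if necessary,
$$u_i=\sigma_iz_i+s_i\xi_i,\qquad\xi\sim N(0,I_r)\text{ independent of }(Y,Z).\tag{3}$$
Write the network as $f=g(u)$ in these coordinates, and let $\mathbb E_i$ integrate over $\xi_i$ alone. Define
$$\psi=\ell_h'(Y-f),\qquad e=\mathbb E[\psi\mid u],\qquad D_i=\|\psi-\mathbb E_i\psi\|_2,$$
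$$S_i=\sigma_i\,\mathbb E[\psi\,(z_i-\sigma_iu_i)\,\partial_ig(u)].$$
Lemma A.1 shows that $2S_i$ is the speed of $\sigma_i^2$. Lemma A.4 bounds this speed from above, and Lemmas A.5 and A.6 bound it from below. Let $\mathcal F_t$ be the history before step $t$.

### A.1 Auxiliary Lemmas

**Lemma A.1.** *Let $\Phi(W)=\sum_i\varphi(\sigma_i^2)$ have first and second derivatives bounded by $M$ on $\{\|W\|_{\rm op}\le1\}$. Then $\mathbb E\|W_{t+1}-W_t\|_F\le C\nu_tN\sqrt d$, and*
$$\mathbb E[\Phi(W_{t+1})\mid\mathcal F_t]\le\Phi(W_t)+2\nu_t\sum_i\varphi'(\sigma_i^2)S_i+CM\nu_t^2N^2d.\tag{4}$$
*For every $\mathcal F_t$-measurable $\theta\in[-F,F]^J$,*
$$\mathbb E[\|\theta_{t+1}-\theta\|^2\mid\mathcal F_t]\le\|\theta_t-\theta\|^2-2\eta_t\{R_h(f_t)-R_h(g_\theta\circ W_t^\top)\}+\eta_t^2.\tag{5}$$

*Proof.* Since $W_t^\top G_t=0$,
$$\|W_{t+1}-W_t-\nu_tG_t\|_F=\|(I+\nu_t^2G_t^\top G_t)^{1/2}-I\|_F\le\min\{\nu_t\|G_t\|_F,\ \nu_t^2\|G_t\|_F^2\}.$$
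Also $\mathbb E[\|G_t\|_F^2\mid\mathcal F_t]\le CN^2d$. This gives the first claim. Taylor's formula gives (4), because
$$\nabla\Phi=2\sum_i\varphi'(\sigma_i^2)\sigma_iU\mathbf a_i\mathbf v_i^\top,\qquad(U\mathbf a_i)^\top(I-WW^\top)X=z_i-\sigma_iu_i.$$
For (5), clipping is nonexpansive, the stochastic gradient has norm at most one, and the loss is convex in $\theta$. ∎

Let $\mathcal R_i(\sigma)$ be the risk of $g(u)$ after $u_i$ is replaced by $\sigma z_i+\sqrt{1-\sigma^2}\,\xi_i$.

**Lemma A.2.** *Let $\sigma_i<1$, and if $h=0$ let $\sigma_1<1$. Then $S_i=-\sigma_is_i^2\mathcal R_i'(\sigma_i)$, and*
$$\mathcal R_i'(\sigma_i)=\mathbb E\big[\{\ell_h(Y-f)-\ell_h(Y-q_h)\}L_i\big],\qquad L_i=\frac{z_i\xi_i}{s_i}+\frac{\sigma_i(1-\xi_i^2)}{s_i^2}.$$
*Moreover, $|\mathcal R_i''(\sigma)|\le C(1-\sigma^2)^{-2}$ on $[0,1)$.*

*Proof.* The derivative of $u_i$ in $\sigma_i$ is $(z_i-\sigma_iu_i)/s_i^2$. Differentiating under the expectation gives the first identity. For $h=0$ the chain rule holds almost surely, since $u$ has a density given $(Y,Z)$ and $\nabla g=0$ almost everywhere on each level set of $g$.

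Alternatively, differentiate the $N(\sigma z_i,1-\sigma^2)$ density of $u_i$. Its logarithmic derivative is $L_i$, and $\mathbb E_iL_i=0$. This gives the second identity. The second derivative of the density, divided by the density, is $(1-\sigma^2)^{-2}$ times a polynomial in $(z_i,\xi_i)$ with bounded coefficients. The last claim follows because $|\ell_h(Y-g)-\ell_h(Y)|\le F$. ∎

Put $Q_h(v)=\min\{v^2/h,|v|\}$ and $Q_0(v)=|v|$. Considering $|v|\ge h$ and $|v|<h$ separately gives
$$a|v|\le Q_h(v)+ha^2\qquad(0\le a\le1).\tag{6}$$

**Lemma A.3.** *Suppose that Assumptions 1, 2 and 4 hold, and let $j$ be as in Theorem 3.2. Let $P$ be an orthogonal projection on $\mathbb R^d$ with $\|U^\top P\|_F\le\mu$. If $\mu$ and $h\ge0$ are below a constant, then every function $f$ of $PX$ with $|f|\le F$ satisfies*
$$R_h(f)-R_h(q_h)\ge c\,\mathbb EQ_h(f-q_h)-Ch\mu^{2j}-Ce^{-c/\mu^2}.$$

*Proof.* Given $PX$, the law of $Z$ is $N(\bar z,I-\Sigma)$, where $\bar z\sim N(0,\Sigma)$ and $\operatorname{tr}\Sigma\le\mu^2$. By Pinsker's inequality, its total variation distance from $N(0,I)$ is at most $C(\|\bar z\|+\mu^2)$. Fix a small constant $\delta$. For small $\mu$, there is then an event $\Omega$, determined by $PX$, on which the conditional law of $Y$ is within $\delta$ of its marginal law, and $\mathrm P(\Omega^c)\le Ce^{-c/\mu^2}$.

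Let $H(y)=\mathrm P(Y+h\zeta<y\mid PX)$. The conditional risk of $f$ minus that of $q_h$ is $\int_{q_h}^f(H-\tau)$. For $h=0$, Assumption 4 makes this at least $c|f-q|$ on $\Omega$.

Now let $h>0$. For each fixed $a$, as $h\to0$,
$$\mathrm P(Y+h\zeta<q+ha)\to\mathrm P(Y<q)+\mathrm P(Y=q)\mathrm P(\zeta<a).$$
The limit is strictly increasing on $I$ and crosses $\tau$ at a point of $I$. So $(q_h-q)/h$ converges to that point. The contribution of the atom alone therefore gives, on $\Omega$ and for small $h$,
$$|H(y)-H(q_h)|\ge c_2\min\{|y-q_h|/h,1\}.$$
Here $c_2$ does not depend on $\delta\le\mathrm P(Y=q)/2$.

Put $b=\tau-H(q_h)=\mathbb E[\ell_h'(Y-q_h)\mid PX]$. On $\Omega$ we have $|b|\le\delta$, and we take $\delta\le c_2/4$. By (6) with $a=4|b|/c_2$,
$$\int_{q_h}^f(H-\tau)\ge\frac{c_2}2Q_h(f-q_h)-|b|\,|f-q_h|\ge\frac{c_2}4Q_h(f-q_h)-Chb^2.$$
Conditioning on $PX$ contracts Hermite polynomials of degree $l$ in $Z$ by a factor $\mu^l$. Thus $\mathbb Eb^2\le\mu^{2j}$. On $\Omega^c$, the integral and $Q_h(f-q_h)$ are both at most $2F$ in absolute value. Taking expectations proves the lemma. ∎

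**Lemma A.4.** *Under the conditions of Lemma A.3, with $P=WW^\top$ and $\mu=\|U^\top W\|_F\le1/2$, there is a constant $C_2>0$ such that*
$$\sum_iS_i\le C_2\{R_h(f)-R_h(q_h)\}+Ch\mu^2+Ce^{-c/\mu^2}.$$

*Proof.* Given $u$, we can write $z_i=\sigma_iu_i+s_i\tilde\xi$ and $\xi_i=s_iu_i-\sigma_i\tilde\xi$ with $\tilde\xi$ standard Gaussian. With $a=\mu(1+|u_i|)$, it follows that $\sigma_i\mathbb E[|L_i|\mid u]\le C(a+a^2)$. Lemma A.2 gives
$$|S_i|\le C\,\mathbb E[|f-q_h|(a+a^2)].$$
The event $\{a>1\}$ contributes at most $Ce^{-c/\mu^2}$. By (6), its complement contributes at most $C\{\mathbb EQ_h(f-q_h)+h\mu^2\}$. Apply Lemma A.3 with $j=1$. ∎

**Lemma A.5.** *For $0<h\le1$ and every $i$,*
$$S_i\ge\frac{h}{4\|K\|_\infty}D_i^2-C\|e\|_2^{1/2}.$$

*Proof.* If $s_i=0$, then $S_i=D_i=0$. Otherwise fix $\delta\in(0,1/2]$ and put $\varrho=1-\delta s_i^2$. Let $\xi'$ be an independent standard Gaussian. Let $f'$ and $\psi'$ be the values of $f$ and $\psi$ when $u_i$ is replaced by
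$$u_i'=\varrho u_i+\sqrt{1-\varrho^2}\,\xi'.$$
The risk of $f'$ is $\mathcal R_i(\varrho\sigma_i)$. By Lemma A.2 and Taylor's formula, it is at most $R_h(f)+\delta S_i+C\delta^2$.

Since $\ell_h$ is convex and its derivative is $\beta$-Lipschitz,
$$\ell_h(Y-f')\ge\ell_h(Y-f)-\psi(f'-f)+\frac{(\psi'-\psi)^2}{2\beta}.$$
The difference $f'-f$ depends only on $(u,\xi')$, so $|\mathbb E\psi(f'-f)|\le2F\|e\|_2$. Hence
$$\delta S_i\ge\frac1{2\beta}\mathbb E(\psi'-\psi)^2-2F\|e\|_2-C\delta^2.\tag{7}$$

We compare $u_i'$ with a perturbation of $\xi_i$ alone. Define $\tilde\varrho\ge0$ by $1-\tilde\varrho^2=(1-\varrho^2)/s_i^2\in[\delta,2\delta]$. Let $\psi''$ correspond to
$$u_i''=\sigma_iz_i+s_i\big(\tilde\varrho\xi_i+\sqrt{1-\tilde\varrho^2}\,\xi'\big).$$
Expanding $\psi$ in Hermite polynomials of $\xi_i$ gives
$$\mathbb E(\psi''-\psi)^2\ge2(1-\tilde\varrho)D_i^2\ge\delta D_i^2.$$
Given $(Y,Z,\xi)$, the variables $u_i'$ and $u_i''$ are Gaussian with the same variance $1-\varrho^2\ge\delta s_i^2$. Their means differ by $\upsilon$ standard deviations, where $|\upsilon|\le\sqrt\delta(|u_i|+2|\xi_i|)$.

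For any function $0\le A\le1$, we have $\mathbb EA(\xi'+\upsilon)\le2\mathbb EA(\xi')+C\upsilon^4$. Indeed, under the shifted law the likelihood ratio exceeds two with probability $\mathrm P(\upsilon\xi'+\upsilon^2/2>\log2)\le C\upsilon^4$. Applying this conditionally gives
$$\delta D_i^2\le2\mathbb E(\psi'-\psi)^2+C\delta^2.$$
With (7), this yields $S_i\ge D_i^2/(4\beta)-2F\|e\|_2/\delta-C\delta$. Take $\delta=\|e\|_2^{1/2}/2$, or let $\delta\to0$ if $e=0$. ∎

**Lemma A.6.** *Suppose that Assumptions 1 and 2 hold, and put $k=k_\epsilon$. There are $h_0,c_0>0$ such that, whenever $0<h\le h_0$, $\sigma_r>0$ and $\mathcal E(f)\ge\epsilon$,*
$$\max_i\sigma_i^{-k}D_i+\sigma_r^{-k}\|e\|_2\ge c_0.\tag{8}$$

*Proof.* Let $H_b$ denote the orthonormal Hermite polynomials. For every multi-index $b$, we claim that
$$|\mathbb E\psi H_b(z)|\le\sum_{i=1}^rD_i\prod_{l\le i}\sigma_l^{-b_l}+\|e\|_2\prod_{l\le r}\sigma_l^{-b_l}.\tag{9}$$
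Put $\Pi_i=\prod_{l\le i}H_{b_l}(u_l)\prod_{l>i}H_{b_l}(z_l)$. Then $\|\Pi_i\|_2=1$ and $\mathbb E_i\Pi_i=\sigma_i^{b_i}\Pi_{i-1}$. Therefore
$$|\mathbb E\psi\Pi_i-\sigma_i^{b_i}\mathbb E\psi\Pi_{i-1}|=|\mathbb E(\psi-\mathbb E_i\psi)\Pi_i|\le D_i.$$
Iterating this, and using $|\mathbb E\psi\Pi_r|\le\|e\|_2$, proves (9).

Suppose that the lemma fails. Then there are $h_n\to0$ and networks $f_n=g_n(u^n)$ with $\mathcal E(f_n)\ge\epsilon$ for which the left side of (8) tends to zero. By (3), we may realize them all using the same $(Y,Z,\xi)$. Write $\psi_n=\ell_{h_n}'(Y-f_n)$. Along a subsequence, $\mathbf a_i^n\to\mathbf a_i$, $\sigma_i^n\to\sigma_i$, and $\mathbb E[\psi_n\mid Y,Z]$ converges weak-* in $L^\infty$ to some $\bar\psi$. Put $V=\operatorname{span}\{\mathbf a_i:\sigma_i>0\}$. We show that $V$ contradicts Definition 3.1.

*Step 1: orthogonality.* Suppose that $\sum_{i>\dim V}b_i\le k$. The ordering of the singular values gives $\prod_{l\le i}(\sigma_l^n)^{-b_l}\le C_b(\sigma_i^n)^{-k}$. By (9), $\bar\psi$ is orthogonal to every polynomial of degree at most $k$ in $Z_{V^\perp}$. In particular, $\mathbb E[\bar\psi\mid Z_V]=0$.

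*Step 2: $\bar\psi$ depends only on $(Y,Z_V)$.* For integrable $\chi$ and standard Gaussian $\tilde\xi$,
$$\mathbb E[\chi(Z)\mid u^n=u]=\mathbb E\chi\Big(\sum_i\mathbf a_i^n(\sigma_i^nu_i+s_i^n\tilde\xi_i)\Big).$$
These operators are contractions of Gaussian $L^1$. They converge on bounded continuous functions, and hence strongly. The limit operator integrates out $Z_{V^\perp}$. Thus
$$\mathbb E[\chi(Z)\mid Z_V]=0\quad\Longrightarrow\quad\|\mathbb E[\chi(Z)\mid u^n]\|_1\to0.\tag{$*$}$$
Now take $\chi=\bar\psi-\mathbb E[\bar\psi\mid Y,Z_V]$. For $\lambda$-almost every $y$, the function $\chi_y(z)=\chi(y,z)p(y\mid z)$ satisfies the hypothesis of $(*)$. Since $\psi_n$ is a function of $(Y,u^n)$ bounded by one, dominated convergence gives
$$|\mathbb E\psi_n\chi|\le\int\|\mathbb E[\chi_y(Z)\mid u^n]\|_1\,\lambda(\mathrm dy)\to0.$$
Hence $\mathbb E\chi^2=\mathbb E\bar\psi\chi=0$.

*Step 3: $\bar\psi=\psi_V$.* We have $\mathbb E\psi_nq_V\to0$ by Step 1, and $|\mathbb E\psi_nf_n|\le F\|e_n\|_2\to0$. Also $\mathbb E\psi_Vq_V=0$, and $\mathbb E\psi_Vf_n\to0$ by $(*)$ applied to $\mathbb E[\psi_V\mid Z]$. So
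$$\mathbb E(\psi_n-\psi_V)(q_V-f_n)\to0.$$
By (1), $(\psi_n-\psi_V)(Y-f_n)\ge-\sigma_Kh_n$. Consequently,
$$|\psi_V-\psi_n|\,|Y-q_V|=(\psi_V-\psi_n)(Y-q_V)\le(\psi_n-\psi_V)(q_V-f_n)+\sigma_Kh_n.$$
It follows that $\bar\psi=\psi_V$ on $\{Y\ne q_V\}$. On $\{Y=q_V\}$, both are functions of $Z_V$. They agree there too, because both have conditional mean zero given $Z_V$.

Finally, (1) gives
$$R_0(q_V)-R_0(f_n)\ge\mathbb E\psi_n(f_n-q_V)-\sigma_Kh_n\to0.$$
Thus $\mathcal E(q_V)\ge\epsilon$, and Steps 1 and 3 contradict the definition of $k$. ∎

**Lemma A.7.** *Suppose that Assumptions 1–3 hold, $h>0$, $N\ge d$, $\eta_t\equiv\eta\le1/N$ and $T_n\ge1$. Let $e_t$ be the function $e$ for the network $f_t$. Then*
$$\frac1n\sum_{t<n}\mathbb E\|e_t\|_2^2\le Ch^{-1}N^{-\alpha}.$$

*Proof.* Write $R(\theta,W)=R_h(g_\theta\circ W^\top)$, and let $R^*(W)$ be the infimum of $R_h$ over all functions of $W^\top X$. Smoothness gives $R_h(f+e/\beta)\le R_h(f)-\|e\|_2^2/(2\beta)$. It therefore suffices to bound the average of $\mathbb E\{R(\theta_t,W_t)-R^*(W_t)\}$ by $CN^{-\alpha}$.

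We first bound the approximation error. Take any $|g_0|\le F$, and put $\varrho=1-1/N$. Let $X'=\varrho X+\sqrt{1-\varrho^2}X''$, where $X''$ is an independent copy of $X$. Define $g(W^\top X)=\mathbb E[g_0(W^\top X')\mid X]$. This function is bounded by $F$ and is $F\sqrt N$-Lipschitz.

Apply Jensen's inequality, and then replace $p(\cdot\mid U^\top X)$ by $p(\cdot\mid U^\top X')$. By Assumption 3, the risk of $g$ exceeds that of $g_0$ by at most $CN^{-\alpha}$. The choice $\theta_{\mathbf j}=g(\mathbf j/N)$ approximates $g$ within $CN^{-1/2}$ on $[-N,N]^r$, and the complement of this box has probability at most $r/N^2$. Since clipping does not increase the risk,
$$\min_\theta R(\theta,W)\le R^*(W)+CN^{-\alpha}.$$

Next split the $n$ steps into blocks with lengths between $b$ and $2b$, where $b=\lceil1/(\eta\sqrt\kappa)\rceil$. In a block starting at $t_0$, let $\theta^*$ minimize $R(\cdot,W_{t_0})$. Summing (5) bounds the block average of $\mathbb E\{R(\theta_t,W_t)-R(\theta^*,W_t)\}$ by $2F^2J\sqrt\kappa+\eta/2$.

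The risk is $CN$-Lipschitz in $W$, so Lemma A.1 gives
$$\mathbb E\{R(\theta^*,W_t)-\min_\theta R(\theta,W_t)\}\le CN\,\mathbb E\|W_t-W_{t_0}\|_F\le CN^2\sqrt{\kappa d}.$$
Both bounds are $O(1/N)$, because $\sqrt\kappa=N^{-2r-2}$. ∎

The last lemma is an energy argument for slow motion, of the kind used by Bronsard and Kohn (1990).

**Lemma A.8.** *For a descent run and $a_0>0$, put $a_t=a_0+\|\omega_t-\omega_0\|$. Suppose that $R_h(q_h)-R_h(f_t)\le\Gamma(a_t)$ for all $t$, where $\Gamma$ is nondecreasing and $\Gamma(a)\le Ma^2$. Suppose also that $\nu_t\le1/(8M)$. With $b_l=4^la_0$, we have $a_n<b_L$ whenever*
$$T_n<\sum_{l=0}^{L-1}\frac{2b_l^2}{\Gamma(8b_l)}.$$

*Proof.* The total decrease of the risk up to time $t$ is at most $\Gamma(a_t)$. Thus $(a_{t+1}-a_t)^2\le2\nu_t\Gamma(a_{t+1})\le a_{t+1}^2/4$, and so $a_{t+1}\le2a_t$.

Let $t_l$ be the first time that $a_t\ge b_l$. Then $a_{t_l}\le2b_l$, so $\|\omega_{t_{l+1}}-\omega_{t_l}\|\ge2b_l$. Cauchy–Schwarz and Definition 2.1 give
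$$4b_l^2\le2(T_{t_{l+1}}-T_{t_l})\,\Gamma(8b_l).$$
If $t_L\le n$, summing over $l<L$ contradicts the bound on $T_n$. ∎

### A.2 Proof of Theorem 3.1

*Part (i).* Write $\nu=\kappa\eta$. Let $\mu^2=a/d$, for a small constant $a$ chosen below. For $j\in\{2,k\}$, define
$$\Phi_j(W)=\sum_i\int_{\sigma_i^2}^1(v+\mu^2)^{-j}\,\mathrm dv\ge0.$$
Put $A=W^\top UU^\top W+\mu^2I$. Up to a constant, $\Phi_j$ equals $-\log\det A$ for $j=1$ and $\operatorname{tr}A^{1-j}/(j-1)$ for $j\ge2$. Its first two derivatives are therefore $O(d^{j+1})$ on $\{\|W\|_{\rm op}\le1\}$.

Set $\delta_t=\|e_t\|_2^{1/2}+\nu N^2d$. By (4) and Lemma A.5,
$$\mathbb E[\Phi_j(W_{t+1})\mid\mathcal F_t]\le\Phi_j(W_t)-c\nu h\sum_i\frac{D_i^2}{(\sigma_i^2+\mu^2)^j}+C\nu d^{j+1}\delta_t.$$
Lemma A.7, Jensen's inequality and the choice of $N$ give
$$\bar\delta:=\frac1n\sum_{t<n}\mathbb E\delta_t\le C(h/d)^{k+3}.$$

Let $t^*$ be the first time that $\sigma_r<\mu$. At that time $\Phi_2\ge1/(4\mu^2)$. Summing the inequality for $j=2$ up to $t^*\wedge n$ gives
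$$\mathrm P(t^*\le n)\le4r\,\mathbb E\frac{a}{a+d\sigma_r(W_0)^2}+Cd^2T_n\bar\delta.$$
The matrix $\sqrt d\,U^\top W_0$ converges in law to a standard Gaussian matrix, which is almost surely invertible. The last term tends to zero uniformly in $h$, since $T_n\le Ch^{-1}d^k$. We can therefore choose $a$, independently of $C_1$, so that $\mathrm P(t^*\le n)\le\epsilon/(4F)$ for large $d$.

Call a step *bad* if $t<t^*$ and $\mathcal E(f_t)\ge\epsilon$. At a bad step, Lemma A.6 gives
$$\sum_i\frac{D_i^2}{(\sigma_i^2+\mu^2)^k}\ge2^{-k}\Big(\frac{c_0^2}2-\mu^{-2k}\|e_t\|_2^2\Big).$$
Sum the inequality for $j=k$ over $t<n$, and use $\Phi_k(W_0)\le C\Lambda_k(d)$. The expected fraction of bad steps is at most
$$\frac{C\Lambda_k(d)}{hT_n}+Ch^{-1}d^{k+1}\bar\delta.$$
This is at most $\epsilon/(4F)$ when $C_1$, and then $d$, are large. Since $\mathcal E(f_t)\le2F$ always, $\mathbb E\,\mathcal E(\hat f)\le2\epsilon$.

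*Part (ii).* Put $\mu_t=\|U^\top W_t\|_F$ and
$$\Xi_t=\mu_t^2+C_2\kappa\|\theta_t-q_h\mathbf 1\|^2.$$
Then $\mathbb E\Xi_0\le r^2/d+C\kappa J\le C/d$. For a small $\bar\mu$, let $t^*$ now be the first time that $\mu_t>\bar\mu$.

Apply (4) with $\varphi(v)=v$, Lemma A.4, and (5) with $\theta=q_h\mathbf 1$. The terms containing $R_h(f_t)-R_h(q_h)$ cancel. Since $\kappa N^2d\le1$, for $t<t^*$ we obtain
$$\mathbb E[\Xi_{t+1}\mid\mathcal F_t]\le(1+Ch\nu_t)\Xi_t+C\nu_te^{-c/\bar\mu^2}+C\nu_t\eta_t.$$
Iterating for the stopped process, and applying Markov's inequality, gives
$$\mathrm P(t^*\le n)\le C\bar\mu^{-2}e^{ChT_n}\Big(\frac1d+T_ne^{-c/\bar\mu^2}+\sum_{t<n}\nu_t\eta_t\Big).\tag{10}$$
If $h=0$, take $\bar\mu^{-2}=\sqrt{d\log(d+T_n)}$. This is $o(d)$, and is of larger order than $\log(d+T_n)$. If $h>0$, take $\bar\mu^{-2}=\sqrt d$, and take $c_1$ so small that $e^{ChT_n}\le d^{1/4}$. In both cases (10) tends to zero.

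On $\{t^*>n\}$, Lemma A.3 at bandwidth zero gives $\mathcal E(f_t)\ge\mathcal E(q)-Ce^{-c/\bar\mu^2}$ for every $t\le n$. ∎

### A.3 Proof of Theorem 3.2

Since $\mathbb E\|U^\top W_0\|_F^2=r/\bar d$, with probability at least $1-\epsilon$ we have $\|U^\top W_0\|_F\le a_0:=\sqrt{r/(\epsilon\bar d)}$. Define $a_t$ as in Lemma A.8. If $a_t\le1/2$, all singular values of $W_t$ are at least $1/2$. The projection $P_t$ onto its columns then satisfies $\|U^\top P_t\|_F\le2a_t$.

Clipping and Lemma A.3 show that Lemma A.8 applies, with a constant $M$ and
$$\Gamma(a)=\min\{2F,\ C(ha^{2j}+e^{-c/a^2})\}.$$
Here $C$ is enlarged so that $\Gamma=2F$ outside the range covered by Lemma A.3.

For $h=0$, take $L=1$. The time bound in Lemma A.8 exceeds $e^{c\bar d}$ for large $\bar d$. For $h\ge e^{-\bar d^{1/3}}$, take the largest $L$ with $b_L\le\bar d^{-1/4}$. The exponential term in $\Gamma(8b_l)$ is then negligible for $l<L$, and the time bound is at least
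$$ch^{-1}\sum_{l<L}b_l^{2-2j}\ge c'h^{-1}\Lambda_j(\bar d).$$
In both cases $a_n\le\bar d^{-1/4}$. Lemma A.3 at bandwidth zero, applied to the clipped $f_n$, completes the proof. ∎

### A.4 Proof of Theorem 3.3

Let $\pi$ be a polynomial in $Z$ of degree below $j$. Gaussian hypercontractivity gives $\|\pi\|_4\le3^{(j-1)/2}\|\pi\|_2$ (Janson, 1997, Chapter 5). Hölder's inequality then gives $\|\pi\|_2\le3^{j-1}\|\pi\|_1$. Splitting according to whether $Y=q$, we obtain
$$R_0(q+\pi)-R_0(q)\ge\min\{\tau,1-\tau\}\|\pi\|_1-2\|\pi\|_2\,\mathrm P(Y\ne q)^{1/2}\ge0.$$

Let $\bar f=\mathbb E[f\mid Z]$, and let $\bar f_{\ge j}$ be its Hermite part of degree at least $j$. By Jensen's inequality, the Lipschitz property of the loss and the preceding display,
$$R_0(f)\ge R_0(\bar f)\ge R_0(q)-\|\bar f_{\ge j}\|_2.$$
The unit $(w^\top X+b)_+$ has variance at most $\|w\|^2$. Conditioning on $Z$ contracts its part of degree $l$ by $(\|U^\top w\|/\|w\|)^l$. Therefore
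$$R_0(q)-R_0(f)\le\sum_{l=1}^m|v_l|\,\|w_l\|\Big(\frac{\|U^\top w_l\|}{\|w_l\|}\Big)^j.$$

By concentration on the sphere, with probability at least $1-1/d$ the initial weights satisfy $\max_l\|U^\top w_l\|\le a_0:=Ca$. If $a_t\le1/2$, then
$$\tfrac12\le\|w_l\|\le\tfrac32,\qquad\|U^\top w_l\|\le a_t,\qquad\sum_{l\ge1}|v_l|\le\sqrt m\,a_t.$$
So Lemma A.8 applies with $\Gamma(x)=\min\{2F,C\sqrt m\,x^{j+1}\}$ and $M=C\sqrt m$. With $L=1$, it gives $a_n<4a_0$ whenever $T_n\le cm^{-1/2}a^{1-j}$. The improvement over $q$ is then at most $\Gamma(4a_0)$. ∎

### A.5 Proof of Theorem 3.4

The construction uses moment matching, as in Diakonikolas et al. (2017). Fix an integer $j>\max\{8A,1\}$. Choose a nonzero smooth compactly supported function $\varpi$ with $|\varpi|\le1$ that is orthogonal, under the Gaussian law, to all polynomials of degree below $j$. Such a function exists because these are finitely many linear constraints.

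Let $P_0$ be the distribution function of a unit-variance Gaussian with $\tau$-quantile zero. Choose nonzero smooth bumps $B_1,B_2\ge0$, supported in $(-1,1)$ and $(4,5)$ respectively, with $B_1(0)>0$ and $|B_i'|\le P_0'/2$. Define
$$\mathrm P(Y\le y\mid Z=z)=P_0(y)-\varpi(z)B_1(y)-\tanh(z)B_2(y).$$
The density is smooth and at least $P_0'/2$. Assumptions 1–3 hold with $F=3$ and $\alpha=1/2$. The marginal distribution is $P_0$, so $q=0$. Also $\mathcal E(0)>0$, because $\varpi(z)B_1(0)$ is not identically zero.

*Part (i).* Here constants may depend on the fixed $h$. Put $\psi^h=\ell_h'(Y-q_h)$. The Gaussian kernel is positive everywhere, so
$$\mathbb E[\psi^hZ]=\mathbb E[Z\tanh Z]\;\mathbb EB_2(q_h-h\zeta)>0.$$

We claim that (8) holds with $k=1$ whenever $R_h(f)\ge\inf R_h+\epsilon$. Otherwise, take a violating sequence as in Lemma A.6, now with $h_n=h$. Step 1 and $(*)$ remain valid, and there are two cases.

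- If $V=\mathbb R$, then $\mathbb E[\bar\psi\mid Z]=0$. Let $f_h^*(Z)$ be a bounded minimizer of $R_h$. Convexity gives $R_h(f_n)-R_h(f_h^*)\le\mathbb E\psi_n(f_h^*-f_n)\to0$, a contradiction.
- If $V=\{0\}$, the four limits at the start of Step 3 give $\mathbb E(\psi_n-\psi^h)(q_h-f_n)\to0$. The integrand is at least $(\psi_n-\psi^h)^2/\beta$. Thus $\bar\psi=\psi^h$, which contradicts Step 1.

The proof of Theorem 3.1(i) now applies with $k=1$ and with $R_h-\inf R_h$ in place of $\mathcal E$. Take $N=d^{35}$ and $\eta=1/N$. By (1), the result is $\mathbb E\,\mathcal E(\hat f)\le2\epsilon+2h$, after $O(N^9\log d)$ steps.

For the oracle version, use $J+d$ queries of tolerance $\iota\le\kappa$ per step, and project the estimated $G_t$ orthogonally to $W_t$. The bounds on the gradient norms change only by constants. The errors add $O(J\iota)$ to the block average in Lemma A.7, and $O(N\sqrt d\,\iota)$ to $\delta_t$. Both are $O(1/N)$, so the same proof applies.

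*Part (ii).* Write $\varpi_U(x)=\varpi(U^\top x)$, with inner products taken under the law of $X$. For $|f|\le3$, the bump $B_2$ drops out of both answers:
$$\mathbb E[\ell_0'(Y-f)\chi]=\mathbb E[(\tau-P_0(f))\chi]+\langle\varpi_U,B_1(f)\chi\rangle,$$
$$R_0(f)=\mathbb E\int_0^f(P_0-\tau)-\Big\langle\varpi_U,\int_0^fB_1\Big\rangle.$$
In each line, the first term does not involve $U$. The second has the form $\pm\langle\varpi_U,\varphi\rangle$ with $\|\varphi\|_2\le1$.

Let $U'$ be an independent copy of $U$. The Hermite expansion gives $|\langle\varpi_U,\varpi_{U'}\rangle|\le|U^\top U'|^j$. By Cauchy–Schwarz in the $2l$-th tensor power,
$$\mathbb E\langle\varpi_U,\varphi\rangle^{2l}\le\big(\mathbb E\langle\varpi_U,\varpi_{U'}\rangle^{2l}\big)^{1/2}\le(2lj/d)^{lj/2}.$$
Take $l=\lceil\sqrt d\rceil$. Since $j>8A$, Markov's inequality gives, for large $d$,
$$\mathrm P\big(|\langle\varpi_U,\varphi\rangle|>d^{-A}\big)\le e^{-2\sqrt d}.$$

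Fix the internal randomness of the algorithm, and simulate it by answering each query with the first terms only. The simulated queries, and the simulated output $f$ clipped to $[-3,3]$, do not depend on $U$. By a union bound, with probability at least $1-3e^{-\sqrt d}$, all these answers are within tolerance and $|\langle\varpi_U,\int_0^fB_1\rangle|\le d^{-A}$.

Let the oracle return the first terms whenever they are within tolerance. On the event above, the actual run equals the simulated one. Since $\int_0^f(P_0-\tau)\ge0$, its output satisfies $R_0(f)\ge-d^{-A}=R_0(q)-d^{-A}$. Removing the clipping cannot lower the risk. ∎
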